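# Preferential Reasoning in Symmetric Neural Networks of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric neural network ranks worlds by their minimal energy. We ask which non-monotonic inference relations on $n$ atoms can be represented in this way by small networks. We first show that every strict partial order with a polynomial-size comparator, even a nondeterministic one, is extended by the rank function of a polynomial-size network with hidden units. If the order is ranked, it is represented exactly.

For relations that are not ranked, we let the network hold several copies of the atoms and add the same strict evidence to each copy. For every consistency-preserving preferential relation we determine the exact number $\kappa$ of copies needed. If inference from an explicit list of worlds takes polynomial time, then $\kappa n+1$ copies and size polynomial in $n$ and $\kappa$ suffice. Such a relation therefore has a polynomial-size network of this kind if and only if $\kappa$ is polynomial. Circumscription needs exponentially many copies, whatever the hidden units and weights. The constructions are randomized. They concern global minima, and not the time needed to reach them.

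## 1. Introduction

[Pinkas 91] showed that symmetric networks and penalty logic describe the same world rank functions, and asked what knowledge such networks can hold. That equivalence leaves two gaps.

The first concerns size. A preferential semantics is usually given by a rule for comparing two worlds, whereas a network must attach a number to a single world. Suitable numbers always exist for a ranked model, but a small network may be unable to produce them. The obvious choice, the position of the world in the order, is #P-hard even for polynomial-time linear orders: list the satisfying assignments of a formula first, then a marker. Translations into penalty logic have therefore been found for one formalism at a time.

The second concerns partial orders. Pinkas reports an example, due to Geffner, in which three ties and one strict preference form a cycle. No rank function can express it, although general preferential semantics permits such patterns.

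We address both gaps. Theorem 1 shows that an efficient comparator is always enough, because minimization over hidden units turns comparisons into numbers. Theorem 2 measures exactly how far a preferential relation is from being ranked, by the number of copies of the atoms that a network needs for it. Theorem 3 shows that, for relations with efficient inference from explicit lists, this number is the only obstacle to a polynomial-size network.

## 2. Reasoning with preferred worlds

Let $W=\{0,1\}^n$ be the set of worlds. *Evidence* is a non-empty set $\alpha\subseteq W$, such as the set of models of a formula. Thus all evidence in this paper is strict.

DEFINITION **2.1** An *inference operator* $C$ assigns to each evidence $\alpha$ a non-empty set $C(\alpha)\subseteq\alpha$ of preferred worlds. A conclusion follows from $\alpha$ if it holds throughout $C(\alpha)$. The operator is *preferential* if, for all non-empty $\beta\subseteq\alpha$:

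- **(H)** $C(\alpha)\cap\beta\subseteq C(\beta)$;
- **(S)** if $C(\alpha)\subseteq\beta$, then $C(\beta)=C(\alpha)$.

These operators correspond to the consistency-preserving preferential relations of [Kraus et al. 90]; see [Lehmann 01]. We shall use only (H) and (S).

DEFINITION **2.2** Let $\prec$ be a strict partial order on $W$, where $x\prec y$ means that $x$ is better than $y$. We write $U(x)=\{z: x\prec z\}$, and $\min(\alpha)$ for the set of $\prec$-minimal worlds of $\alpha$. The order is *ranked* if there is a function $r$ with $x\prec y\iff r(x)<r(y)$.

The operator $\min$ is preferential. Ranked orders give the rational relations of [Lehmann, Magidor 92].

Our circuits have binary AND gates and NOT gates, and their size counts inputs as well as gates. A *nondeterministic comparator* for $\prec$ is a circuit $P$ such that $x\prec y$ iff $P(x,y,w)=1$ for some certificate $w$.

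## 3. Energy functions and random priorities

A symmetric network is a quadratic function $E(x,h)$ of Boolean visible units $x$ and hidden units $h$. Its *rank* is $\min_h E(x,h)$. The weights are integers, and the *size* of the network is the number of units plus the total length of the weights in bits. Each monomial can be read as an assumption with a penalty, so our results apply equally to penalty logic with hidden atoms.

We need two standard tools. The first uses the gate penalty of [Rosenberg 75].

**Lemma 1** *Let a circuit of size $S$ compute an $\ell$-bit number $v(x,u)$. There is a network with at most $S$ hidden units, and weights of $O(\ell+\log S)$ bits, whose rank is $\min_u v(x,u)$.*

*Proof.* Take a hidden unit for each bit of $u$ and for each AND gate. Every wire then carries a unit or its complement. For a gate $g=a\wedge b$, the expression $ab-2ag-2bg+3g$ is 0 if $g$ has the right value and at least 1 otherwise. Let $E$ be $2^\ell$ times the sum of these expressions, plus the number written on the output wires. If all gates are right, then $E=v(x,u)<2^\ell$. Otherwise $E\ge 2^\ell$. ∎

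DEFINITION **3.1** A *random priority* $\pi$ is obtained by choosing uniformly an $(n+1)\times n$ matrix $M$ and a vector $b$ over $GF(2)$. The symbol $\pi(z)$ is the string of $2n+2$ bits consisting of a 0, then $Mz+b$, then $z$. The *blank* symbol is a 1 followed by $2n+1$ zeros. Symbols, and words made of symbols, are compared as binary numbers. The *$\pi$-first* element of a non-empty set is the one with the smallest symbol.

A fixed priority is computed by $O(n^2)$ gates. The blank is larger than every $\pi(z)$. The second tool is the isolation argument of [Valiant, Vazirani 86].

**Lemma 2** *If $G\subseteq A\subseteq W$, $A\neq\emptyset$ and $|G|\ge|A|/2$, then the $\pi$-first element of $A$ lies in $G$ with probability at least $1/16$.*

*Proof.* Choose a power of two $p$ with $1/4<p|A|\le1/2$. Then $p\ge2^{-n-1}$. Call $z$ *low* if $Mz+b<p2^{n+1}$. These events have probability $p$ and are pairwise independent. A given $z\in A$ is therefore the only low element of $A$ with probability at least $p-|A|p^2\ge p/2$, and in that case it is first. Summing over $G$ gives at least $p|A|/4>1/16$. ∎

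## 4. From a comparator to a network

**Theorem 1** *Let $\prec$ be a strict partial order on $W$ with a nondeterministic comparator of size $s$. There is a network with $O(ns+n^3)$ hidden units, and weights of $O(n^2+\log s)$ bits, whose rank $f$ satisfies:*

1. *if $x\prec y$, then $f(x)<f(y)$;*
2. *if $U(x)=U(y)$, then $f(x)=f(y)$.*

*A randomized polynomial-time algorithm builds the network from the comparator, failing with probability at most $2^{-n}$.*

The network is constructed as follows.

1. Put $L=68n$ and draw independent priorities $\pi_1,\dots,\pi_L$.
2. A *ladder* for $x$ is a sequence $z_1,\dots,z_t$, with $0\le t\le L$, such that
$$x\prec z_t\prec\cdots\prec z_2\prec z_1 .$$
Its *word* is $\pi_1(z_1)\cdots\pi_t(z_t)$ followed by $L-t$ blanks.
3. Let $u$ encode a sequence together with certificates for $x\prec z_i$ and $z_i\prec z_{i-1}$. If all the certificates are accepted, $v(x,u)$ is the word of the sequence. Otherwise $v(x,u)$ is a fixed number larger than every word.
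4. Apply Lemma 1.

*Proof.* The circuit for $v$ contains at most $2L$ comparators and $L$ priorities, and has $O(n^2)$ output bits. This gives the size bounds. The empty sequence is always a ladder, so $f(x)$ is the least word of a ladder for $x$. The ladders for $x$ depend only on $U(x)$, which proves (2).

*The least ladder is greedy.* Put $A_1=U(x)$. If $A_t\ne\emptyset$, let $z_t$ be its $\pi_t$-first element and put
$$A_{t+1}=\{z\in A_t: z\prec z_t\}.$$
If $A_t$ is empty, let $A_{t+1}$ be empty too. By transitivity, every prefix of a ladder is a ladder, and $A_t$ is exactly the set of worlds that can follow $z_1,\dots,z_{t-1}$. Every world's symbol is smaller than the blank. Hence the greedy sequence, continued for as long as possible up to length $L$, has the least word.

*The greedy ladder is short.* Condition on $\pi_1,\dots,\pi_{t-1}$. These determine $A_t$, which we may suppose non-empty. List $A_t$ so that better worlds come before worse ones, and let $G$ consist of the first $\lceil|A_t|/2\rceil$ entries. If $z_t\in G$, then $|A_{t+1}|<|A_t|/2$. By Lemma 2 this happens with probability at least $1/16$, so
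$$\mathbb E\,|A_{t+1}|\le\tfrac{31}{32}\,\mathbb E\,|A_t| .$$
Since $(31/32)^{67}<1/8$, we obtain $\mathbb E|A_L|\le2^n\cdot8^{-n}=2^{-2n}$. A union bound over $x$ shows that, with probability at least $1-2^{-n}$, the least ladder of every world has fewer than $L$ entries.

*The rank is strictly monotone.* Assume that this event occurs, and let $x\prec y$. Append $y$ itself to the least ladder for $y$. There is room for it, and the result is a ladder for $x$. Its word is obtained from $f(y)$ by replacing the first blank with a smaller symbol. Hence $f(x)<f(y)$. ∎

COROLLARY **4.1** *Under any evidence $\alpha$, the worlds of least rank in the network of Theorem 1 lie in $\min(\alpha)$. The network therefore draws every conclusion that $\prec$ draws. If $\prec$ is ranked, then $f(x)<f(y)\iff x\prec y$, and the conclusions are exactly the same.*

*Proof.* The first claim follows from (1). In a ranked order, incomparable worlds have the same set $U$, so (2) applies. ∎

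In Pinkas's terminology, every ranked model with a polynomial-size comparator has a preference-preserving translation of polynomial size into penalty logic. The translation uses the comparator only as a component and needs no knowledge of how the order was defined.

## 5. Engines with several copies of the atoms

The engine of [Pinkas 91, Section 9] contains two copies of the knowledge base and gives the evidence to both. There the copies only serve to detect ties in one ranking. We allow any number of copies and any interaction between them.

DEFINITION **5.1** A *$k$-copy engine* is a function $F:W^k\to\mathbb R$, such as the rank of a network with $kn$ visible units. Under evidence $\alpha$, its *ground tuples* are the minimizers of $F$ on $\alpha^k$, and its *answers* are the first entries of the ground tuples. The engine *implements* $C$ if its set of answers is $C(\alpha)$ for every $\alpha$.

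The background network is built once. Evidence is added to each copy in the usual way, by clamping or by a subnetwork with large penalties. Little depends on reading the answer from the first copy. If an engine reports the worlds of $C(\alpha)$ in a separate register, we may add the evidence to that register too and count it as one more copy.

OBSERVATION **5.1** *If $\beta\subseteq\alpha$ contains all entries of some ground tuple for $\alpha$, then the ground tuples for $\beta$ are exactly the ground tuples for $\alpha$ that lie in $\beta^k$.*

Indeed, the two minimum values are equal.

### 5.1. The copy number

Fix a preferential operator $C$. The set of worlds *rejected* by $B\subseteq W$ is
$$R(B)=\{y\in W: y\notin C(B\cup\{y\})\}.$$
Clearly $C(\alpha)=\alpha\setminus R(\alpha)$. For a tuple $T$, we write $R(T)$ for the set rejected by its entries.

**Lemma 3** *For non-empty $B$ and $\alpha$:*

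*(a) if $B\subseteq\alpha$, then $R(B)\subseteq R(\alpha)$;*

*(b) $R(C(B))=R(B)$;*

*(c) $C(\alpha\cup R(\alpha))=C(\alpha)$.*

*Proof.* (a) By (H), $y\in C(\alpha\cup\{y\})$ implies $y\in C(B\cup\{y\})$.

(b) By (H), $C(B\cup\{y\})\subseteq C(B)\cup\{y\}\subseteq B\cup\{y\}$. By (S), $C(C(B)\cup\{y\})=C(B\cup\{y\})$.

(c) By (a), the set $\alpha\cup R(\alpha)$ rejects every member of $R(\alpha)$. Its preferred worlds therefore lie in $\alpha$, and (S) applies. ∎

DEFINITION **5.2** The *copy number* $\kappa(C)$ is the least $k$ with the following property. For every $\alpha$ and every $y\in C(\alpha)$ there is a set $B$ with
$$y\in B\subseteq\alpha,\qquad |B|\le k,\qquad R(B)=R(\alpha).$$

**Theorem 2** *A preferential operator $C$ is implemented by some $k$-copy engine if and only if $k\ge\kappa(C)$.*

*Proof.* Suppose $k\ge\kappa(C)$. Define $F(T)=-|R(T)|$ if the first entry of $T$ is not in $R(T)$, and $F(T)=1$ otherwise. By Lemma 3(a), $F\ge-|R(\alpha)|$ on $\alpha^k$. Equality holds exactly when $R(T)=R(\alpha)$ and the first entry lies in $\alpha\setminus R(\alpha)=C(\alpha)$. By Definition 5.2, each $y\in C(\alpha)$ is the first entry of such a tuple, with repeated entries if necessary. So $F$ implements $C$.

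Conversely, let a $k$-copy engine implement $C$, and fix $y\in C(\alpha)$. Put $\alpha^+=\alpha\cup R(\alpha)$. By Lemma 3(c), some ground tuple for $\alpha^+$ begins with $y$. Let $B_0$ be its set of entries. By Observation 5.1,
$$y\in C(\beta)\subseteq C(\alpha^+)=C(\alpha)\qquad\text{whenever } B_0\subseteq\beta\subseteq\alpha^+ .$$
For $z\in R(\alpha)$, take $\beta=B_0\cup\{z\}$. Since $z\notin C(\alpha)$, we get $z\in R(B_0)$. Thus $R(\alpha)\subseteq R(B_0)$.

Now take $\beta=B_0$ and put $B=C(B_0)$. Then $y\in B\subseteq\alpha$ and $|B|\le k$. Lemma 3(b) gives $R(B)=R(B_0)\supseteq R(\alpha)$, and Lemma 3(a) gives the reverse inclusion. ∎

The lower bound holds for any number of hidden units, any weights and any order of interaction. The case $\kappa=1$ is exactly the ranked case, so Geffner's example says that a certain intuition requires $\kappa\ge2$.

### 5.2. Partial orders

For a strict partial order, let $\mu$ be the largest number of pairs $(x_i,y_i)$ such that $x_i\prec y_j$ iff $i=j$. This is the largest number of mutually unrelated preferences.

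COROLLARY **5.1** *The operator $\min$ satisfies $\mu\le\kappa\le\mu+1$.*

*Proof.* Here $R(B)=\bigcup_{b\in B}U(b)$. For $\alpha=\{x_1,\dots,x_\mu\}$, no proper subset rejects all the $y_i$, so $\kappa\ge\mu$.

For any $\alpha$, take an inclusion-minimal $B\subseteq\alpha$ with $R(B)=R(\alpha)$. Each $b\in B$ is better than some world that no other member of $B$ is better than. Hence $|B|\le\mu$, and we may add any $y\in\min(\alpha)$ to $B$. ∎

EXAMPLE **5.1** *Circumscription.* Identify a world with its set of true atoms, and let $\prec$ be proper inclusion. Let the $x_i$ be the subsets of size $\lfloor(n-1)/2\rfloor$ of the first $n-1$ atoms. Let $y_i$ be $x_i$ with the last atom added. Then
$$\kappa\ge\binom{n-1}{\lfloor(n-1)/2\rfloor}.$$
The same bound holds for the preferred subtheories of [Brewka 89], since one level consisting of the negated atoms gives this order.

An engine with a smaller number $k$ of copies already fails on short evidence. Let $\alpha$ consist of $k+1$ of the pairs. A ground tuple for $\alpha$ omits some $x_i$. By Observation 5.1, every answer for $\alpha\setminus\{x_i\}$ is also an answer for $\alpha$. But $y_i$ is minimal in the first set and not in the second. So the engine errs on evidence with at most $2k+2$ models, of which $k+1$ are preferred.

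EXAMPLE **5.2** *Interaction between copies matters.* Read worlds as integers, and let $x\prec y$ iff $x+2^{n-1}\le y$. The sets $U(x)$ are nested, so $\mu=1$ and two copies suffice.

Suppose instead that we pool the preferred worlds of independent rank functions. Each function must respect $\prec$. For $y\ge2^{n-1}$, let $D(y)$ be the set of worlds better than $y$. The evidence $W\setminus D(y)$ shows that some function ranks exactly $D(y)$ strictly below $y$. These worlds $y$ are pairwise incomparable and have different sets $D(y)$, so no function serves two of them. Hence $2^{n-1}$ functions are needed.

## 6. An inference engine of polynomial size

The engine in Theorem 2 counts rejected worlds, so it need not have a small network. We now replace counting by sampling, at the cost of a factor of about $n$ in the number of copies.

**Theorem 3** *Let $C$ be preferential and $k\ge\kappa(C)$. Suppose that a circuit of size $s$ decides, given worlds $y,b_1,\dots,b_k$, whether $y\in C(\{y,b_1,\dots,b_k\})$. Then $C$ is implemented by a network with $kn+1$ copies, $O(kn^4s)$ hidden units, and weights of $O(kn^4+\log s)$ bits. A randomized polynomial-time algorithm builds the network from the circuit, failing with probability at most $2^{-n}$.*

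The network is constructed as follows.

1. Put $m=11\,(kn(n+1)+n+1)$ and draw independent priorities $\pi_1,\dots,\pi_m$.
2. The copies hold a world $y$, followed by $k$-tuples $B_1,\dots,B_n$.
3. The hidden input holds *samples* $z_{t,j}$ for $t\le n$ and $j\le m$. Each sample is a world or is blank.
4. A state is *valid* if $y\notin R(B_1)\cup\dots\cup R(B_n)$ and every non-blank sample satisfies
$$z_{t,j}\in R(B_t)\setminus\bigcup_{i<t}R(B_i).$$
5. The value of a valid state is a word of $n$ blocks. Block $t$ is $\pi_1(z_{t,1})\cdots\pi_m(z_{t,m})$, where a blank sample gives the blank symbol. An invalid state has a fixed value larger than every word.
6. Apply Lemma 1.

*Proof.* There are $nm=O(kn^3)$ samples. Each needs at most $n$ copies of the given circuit, one priority and $2n+2$ output bits. Since $s\ge n$, the size bounds follow.

*A property of the priorities.* Consider any sequence of $k$-tuples $B^*,B_1,\dots,B_t$ with $1\le t\le n$. Put
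$$D=R(B^*)\setminus\bigcup_{i<t}R(B_i),\qquad G=D\setminus R(B_t).$$
Call the sequence *bad* if $D\ne\emptyset$, $|G|\ge|D|/2$, and for no $j$ does the $\pi_j$-first element of $D$ lie in $G$.

By Lemma 2, a fixed sequence is bad with probability at most $(15/16)^m\le2^{-m/11}$. There are at most $2^{kn(n+1)+1}$ sequences. So with probability at least $1-2^{-n}$ none is bad, and we assume this from now on. The assumption does not mention the evidence, so one draw serves for all $\alpha$.

*Ground states reject all of $R(\alpha)$.* Fix $\alpha$. Since $k\ge\kappa(C)$, there is $B^*\in\alpha^k$ with $R(B^*)=R(\alpha)$. Valid states with all copies in $\alpha$ exist: take $y\in C(\alpha)$ and leave every sample blank. Fix a state of least value among those with all copies in $\alpha$. It is valid. For its tuples define
$$D_t=R(\alpha)\setminus\bigcup_{i<t}R(B_i).$$
By Lemma 3(a), every non-blank sample in block $t$ lies in $D_t$.

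Suppose $t\le n$ and $D_t\ne\emptyset$. Let $d_j$ be the $\pi_j$-first element of $D_t$. We claim that $z_{t,j}=d_j$ for every $j$. If not, change the state as follows:

- replace $B_t$ by $B^*$;
- replace the samples of block $t$ by $d_1,\dots,d_m$;
- make all later samples blank;
- replace $y$ by a member of $C(\alpha)$.

The new state is valid and its copies lie in $\alpha$. Its first $t-1$ blocks are unchanged. In block $t$ no symbol has increased and at least one has decreased. This contradicts minimality, and the claim follows.

By validity, every $d_j$ lies in $R(B_t)$, so none lies in $D_{t+1}=D_t\setminus R(B_t)$. The sequence $B^*,B_1,\dots,B_t$ is not bad, and therefore $|D_{t+1}|<|D_t|/2$. Since $|D_1|\le2^n$, the set $D_{n+1}$ is empty. Thus
$$R(B_1)\cup\dots\cup R(B_n)=R(\alpha).$$

*The answers are correct.* Validity now gives $y\in\alpha\setminus R(\alpha)=C(\alpha)$. Conversely, $y$ does not occur in the word, and replacing it by any member of $C(\alpha)$ preserves validity. So every member of $C(\alpha)$ is an answer. ∎

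Theorems 2 and 3, with Corollary 5.1, give our characterization.

COROLLARY **6.1** *Let $C_n$ be preferential operators on $n$ atoms. Suppose that $C_n(B)$ can be computed in polynomial time when $B$ is given as a list of worlds. Then the $C_n$ are implemented by networks of polynomial size if and only if $\kappa(C_n)$ is polynomially bounded. For partial orders decidable in polynomial time, this holds if and only if $\mu$ is polynomially bounded.*

When $\kappa$ is large, Theorem 1 still gives exact answers on evidence of limited ambiguity.

COROLLARY **6.2** *Let $\prec$ be a strict partial order decided by a deterministic circuit of size $s$. For every $k$ there is a $k$-copy network, of size polynomial in $k$ and $s$, whose set of answers is $\min(\alpha)$ whenever $|\min(\alpha)|\le k$.*

*Proof.* Let $\uparrow T$ be the set of worlds equal to or worse than some entry of the tuple $T$. Call $T$ better than $T'$ if $\uparrow T\supsetneq\,\uparrow T'$. This is a strict partial order on $W^k$, decided by $O(k^2)$ comparisons and equality tests. Apply Theorem 1 to it. Put one more bit in front of the value $v$, equal to 1 iff the first entry of $T$ is worse than another entry.

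Suppose $|\min(\alpha)|\le k$. The tuples in $\alpha^k$ that contain $\min(\alpha)$ all have the same set $\uparrow T$, and every other tuple in $\alpha^k$ has a strictly smaller one. So the former all have the same rank in Theorem 1, and the latter have larger ranks. Among the former, the extra bit is 0 exactly when the first entry lies in $\min(\alpha)$. Each member of $\min(\alpha)$ can be placed first. ∎

By Example 5.1, the bound $k$ cannot be raised to $k+1$ in general.

## 7. Limits of the translation

The rank of a network, and a ground state under clamping, can be computed in polynomial time with an NP oracle. This shows that the hypotheses above are hard to weaken.

OBSERVATION **7.1** *Transitivity cannot be replaced by acyclicity in Theorem 1, even for polynomial-time relations, unless $\mathrm{PSPACE}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$.*

*Proof.* Take a deterministic polynomial-space machine whose halting configurations repeat themselves, and let $N=2^{\mathrm{poly}(|w|)}$ bound its running time on input $w$. Use worlds $a_w$, $b_w$ and $(w,\sigma,i,c)$, where $\sigma\in\{0,1\}$, $0\le i\le N$ and $c$ is a configuration. Let $c_w$ be the initial configuration and $c'$ the successor of $c$. The relation has the following arcs:

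- $(w,\sigma,i,c)\to(w,\sigma,i+1,c')$ for $i<N$;
- $a_w\to(w,1,0,c_w)$ and $b_w\to(w,0,0,c_w)$;
- $(w,1,N,c)\to b_w$ if $c$ is accepting;
- $(w,0,N,c)\to a_w$ if $c$ is rejecting.

There is a path from $a_w$ to $b_w$ iff $w$ is accepted, and from $b_w$ to $a_w$ iff $w$ is rejected. A cycle would need both paths, so the relation is acyclic. For any rank $f$ that increases along arcs, $w$ is accepted iff $f(a_w)<f(b_w)$. ∎

OBSERVATION **7.2** *There is a ranked order, decidable with two NP queries, that has no polynomial-size engine with any number of copies unless $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$.*

*Proof.* Call a world $(\varphi,u)$ good if $\varphi(u,v)$ holds for all $v$, and prefer the good worlds to all others. Clamp $\varphi$ in every copy and find a ground state. One more NP query tells whether its answer is good, which decides $\exists u\,\forall v\,\varphi$. ∎

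Finally, removing the randomness from Theorem 1 would have consequences of its own. A deterministic polynomial-time translation would find the minimum of a circuit-defined linear order in polynomial time with an NP oracle. The class $\mathrm L_2^{\mathrm P}$ of [Korten, Pitassi 24], defined by that problem, would then equal $\mathrm P^{\mathrm{NP}}$.

## 8. Related work

[Pinkas 91] observes that any ranked model can be built into a network, with no bound on size, and that some partial orders cannot. [Cadoli et al. 00] and [Coste-Marquis et al. 04] compare the succinctness of particular formalisms. [Reinhart, De les Coves 26] characterize the spin and machine learning models that have maximal efficient representational power. Their targets are numerical functions, whereas Theorem 1 starts from comparisons alone. It can be read as a polynomial-size form of the extension theorem of [Szpilrajn 30]. We know of no earlier statement of it.

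Its ingredients have precedents. A greedy ladder resembles a search path in the randomized trees of [Seidel, Aragon 96]. Tree paths serve as order-preserving codes in [Popa et al. 13], where the tree is stored explicitly. Packing adaptive choices into one lexicographic optimum is due to [Krentel 88]. [Korten, Pitassi 24] and [Hirsch, Volkovich 25] study the complexity of finding the minimum of a succinct linear order, and the latter do so by repeatedly shrinking the set of better elements. Theorem 1 gives a single rank function that orders all worlds at once, and so serves under all evidence.

Preferential operators are the path-independent choice functions of [Plott 73]. The set $\alpha\cup R(\alpha)$ is the closure studied by [Koshevoy 99]. [Aizerman, Malishevski 81] decompose such functions into independent linear orders, and Example 5.2 shows that this can be exponentially more costly than interacting copies. The copy number is analogous to the combinatorial dimension of a violator space [Gärtner et al. 08]. The sampling in Theorem 3 follows [Clarkson 95] and resembles the halving with an NP oracle in [Bshouty et al. 96]. In our construction the whole procedure is fixed in one energy function before the evidence is known.

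Circumscriptive inference is $\Pi_2^p$-complete [Eiter, Gottlob 93], which gives a conditional obstacle to compact translations of any kind. Example 5.1 is unconditional, but applies only when evidence is added to copies of the atoms. In this respect it is closer to the results on modular translations in [Imielinski 87].

## 9. Conclusions

With hidden units, numerical penalties are as compact as any efficient rule for ranking worlds, up to a polynomial. Beyond ranked models, each consistency-preserving preferential relation has an exact cost in copies of the atoms. When inference from explicit lists is efficient, this cost alone decides whether a polynomial-size engine exists.

Our results are about representation. The weights have polynomially many bits, evidence is strict, and we give no guarantee that annealing finds a ground state quickly. One quantitative gap also remains. With unrestricted size, $\kappa$ copies are necessary and sufficient, while our general polynomial-size construction uses $\kappa n+1$. Theorem 1 removes this factor when $\kappa=1$. We do not know whether it can always be removed.
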